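# A Short Proof That Sharpness-Aware Minimization Generalizes Better Than SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2023) separated sharpness-aware minimization (SAM) from stochastic gradient descent (SGD) for two-layer convolutional ReLU networks. Both methods fit noisy labels, but SGD generalizes only above a dimension-dependent signal threshold, which an initial phase of SAM removes. We give a short, self-contained proof of this separation. It consists of one induction for each algorithm and an elementary estimate of the test error. The original formal statements need corrections, chiefly to the ranges of the initialization scale and the perturbation radius. We prove the corrected statements and give counterexamples to the uncorrected ones.

## 1 Introduction

An overparameterized network can fit its training data in many ways, and the optimizer determines which fit is found. SAM (Foret et al., 2021) evaluates each gradient at adversarially perturbed weights, and it often finds a better fit than SGD. Chen et al. (2023) explained this advantage in a nonsmooth classification model with signal $\mu\in\mathbb R^d$.

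**Theorem 1.1 (Informal version of Theorems 3.2 and 4.1).** Let $p$ be the label-flipping rate. Under regularity conditions, both methods reach training loss at most $\epsilon$ with high probability. At that time:

1. **SGD** has test error at most $p+\epsilon$ if $\|\mu\|$ is above a threshold of order $d^{1/4}$, and at least $p+0.1$ if it is below a threshold of that order.
2. **SAM**, followed by SGD, has test error at most $p+\epsilon$ as soon as $\|\mu\|\ge\tilde\Omega(1)$.

The original proof balances all pairs of samples through a five-part induction. It then analyzes two training stages, proves convergence by comparison with a reference network, and controls a ratio of coefficients by a further induction. For the test error of SGD it refers to Kou et al. (2023a).

This paper contributes the following.

- For SGD, one induction places every loss derivative within a constant factor of an explicit function of time. Convergence and signal learning follow directly, with no pairwise balancing, training stages or reference network. Both sides of the phase transition then come from one short lemma.
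- For SAM, one observation controls all the noise coefficients: a coefficient that enters $[1/50,1/25]$ cannot move.
- We keep the original ranges of dimension, sample size, width, batch size, signal strength and learning rate. We add a lower bound on the SGD initialization scale and replace the SAM radius by an interval. Appendix D, which the proofs do not use, shows that each original theorem fails without a correction to that parameter.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ involve absolute constants that do not depend on the large constant $K$ of Condition 3.1. A quantity is $o(1)$ if its absolute value is bounded by a function of $K$ alone that tends to zero as $K\to\infty$. Tildes hide logarithmic factors.

## 2 Preliminaries

### 2.1 Data Distribution

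**Definition 2.1.** Fix $\mu\in\mathbb R^d$ and $P\ge2$. Draw $\hat y$ uniformly from $\{\pm1\}$, and obtain $y$ by flipping it with probability $p$. Independently draw $\xi\sim N(0,\sigma_p^2I_d)$. The input $x$ has $P$ patches. One of them, in a random position, equals $\hat y\mu$, and the others equal $\xi$.

Chen et al. print $y\mu$ in their definition, but their gradient formulas and treatment of label noise use $\hat y\mu$. The training set consists of $n$ independent samples. Sample $i$ is *clean* if $y_i=\hat y_i$, and *flipped* otherwise.

### 2.2 Neural Network and Training Loss

With $\sigma(a)=\max\{a,0\}$ and $\sigma'(0)=1$, the network is

$$f=F_{+1}-F_{-1},\qquad F_j(x)=\frac1m\sum_{r=1}^m\sum_{k=1}^P\sigma(\langle w_{j,r},x^{(k)}\rangle).$$

Its training loss is $L_S=\frac1n\sum_i\log(1+e^{-y_if(x_i)})$, and its test error is $L_{\mathcal D}^{0-1}=\mathbb P(y\ne\operatorname{sign}f(x))$.

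Put $s=(P-1)\sigma_p$ and rescale:

$$v_{j,r}=s\sqrt d\,w_{j,r},\qquad u=\frac{\mu}{s\sqrt d},\qquad \nu=\|u\|,\qquad z=\frac{\xi}{\sigma_p\sqrt d}\sim N(0,I_d/d).$$

Then $F_j(x)=\frac1m\sum_r[\sigma(\langle v_{j,r},\hat yu\rangle)+\sigma(\langle v_{j,r},z\rangle)]$. We write $V$ for the collection of rescaled filters.

### 2.3 Training Algorithm

The entries of the $w_{j,r}$ start as independent $N(0,\sigma_0^2)$ variables. In each epoch $t=0,1,\dots$, the samples are randomly partitioned into batches $I_{t,0},I_{t,1},\dots$ of size $B\ge2$, so each sample is *visited* once. Let $\eta$ be the learning rate and $\tau$ the SAM radius, and set

$$\alpha=\sigma_0s\sqrt d,\qquad h=\frac{\eta s^2d}{Bm},\qquad \lambda=\frac{\tau s\sqrt d}{\sqrt{mB}}.$$

The initial filters are $v^0_{j,r}\sim N(0,\alpha^2I_d)$. With $g_i=1/(1+e^{y_if(x_i)})$, the gradient in $V$ of the average loss on a batch $I$ is $-\Delta(V)/(Bm)$, where

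$$\Delta_{j,r}(V)=j\sum_{i\in I}g_iy_i\big[\sigma'(\langle v_{j,r},\hat y_iu\rangle)\hat y_iu+\sigma'(\langle v_{j,r},z_i\rangle)z_i\big].\tag{1}$$

**Minibatch SGD** performs the update $V\leftarrow V+h\Delta(V)$.

**SAM** evaluates the gradient after a normalized ascent step, of length $\tau$ in the original weights:

$$\tilde V=V-\lambda\sqrt{mB}\,\frac{\Delta(V)}{\|\Delta(V)\|_F},\qquad V\leftarrow V+h\Delta(\tilde V).\tag{2}$$

We count time in epochs, as the proofs of Chen et al. do.

## 3 Result for SGD

Fix $\epsilon,\delta\in(0,1)$ and any $\iota\ge\max\{1,\log(mnd/(h\epsilon\delta))\}$.

**Condition 3.1.** For a sufficiently large absolute constant $K$:

1. $d\ge K\max\{n\iota\|\mu\|^2/s^2,\ n^2\iota^3\}$.
2. $m,n\ge K\iota$.
3. $\|\mu\|\ge Ks\iota^{3/2}$.
4. $p\le1/K$.
5. $\eta\le Bm/(K\iota s^2d)$.

Each item follows from Condition 3.1 of Chen et al., with the logarithms made explicit. Item 5 allows a learning rate larger than theirs by a factor of about $\sqrt d$ or more.

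**Theorem 3.2.** Assume Condition 3.1 and

$$\frac{K\eta s\sqrt{n\iota}}{Bm}\le\sigma_0\le\frac{\sqrt n}{sd}.$$

Run SGD for $T=\lceil48Bm/(\eta\epsilon s^2d)\rceil$ epochs, and put $\chi=n\|\mu\|^4/(s^4d)$. With probability at least $1-\delta$:

1. $L_S\le\epsilon$.
2. $L_{\mathcal D}^{0-1}\le p+\sqrt2e^{-c\chi}$. This is at most $p+\epsilon$ when $\chi\ge C\log(2/\epsilon)$.
3. $L_{\mathcal D}^{0-1}\ge p+\frac{1-2p}{2}\Phi(-C\sqrt\chi)$. This is at least $p+0.1$ when $\chi\le c$.

Part 2 is the bound stated in the appendix of Chen et al. Part 3 shows that the threshold for error $p+\epsilon$ must depend on $\epsilon$.

The interval for $\sigma_0$ is nonempty by item 5. Its lower end is absent from the original statement, although the proof of Lemma C.7 there uses the stronger bound $\sigma_0\ge\tilde\Omega(\eta sn/(Bm))$. Proposition D.1 shows that part 1 can fail when $\sigma_0$ is only a polylogarithmic factor below our interval.

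### 3.1 Analysis of Mini-Batch SGD

We use the signal-noise decomposition of Cao et al. (2022). Starting from any weights $V^\circ$, write

$$v_{j,r}=v^\circ_{j,r}+j\gamma_{j,r}u+j\sum_i\rho_{j,r,i}\,y_iz_i.\tag{3}$$

The coefficients start at zero. By (1), a visit to sample $i$ adds $hg_i\sigma'(\langle v_{j,r},z_i\rangle)\ge0$ to $\rho_{j,r,i}$, and adds $hg_iy_i\hat y_i\sigma'(\langle v_{j,r},\hat y_iu\rangle)$ to $\gamma_{j,r}$. For SAM, these increments are evaluated at $\tilde V$. Define

$$R=\max_{j,r,i}\rho_{j,r,i},\qquad \Gamma=\max_{j,r}|\gamma_{j,r}|,\qquad \bar\rho_i=\frac1m\sum_r\rho_{y_i,r,i},\qquad \Lambda_t=\sum_{k=0}^{t-1}\frac h{1+hk}.$$

Since $T=\lceil48/(h\epsilon)\rceil$, comparison with an integral gives $1\le\Lambda_T\le\iota$. Also, $\Lambda_{t+1}\le2\Lambda_t$ for $t\ge1$.

The margin of sample $i$ stays within $1$ of $\bar\rho_i$. Each visit therefore raises $e^{\bar\rho_i}$ by an amount of order $h$, whatever the other samples do. The next lemma records the consequences for a general starting point, so that it also applies after SAM. Lemmas 3.3 and 4.2 hold under Condition 3.1, on the event of Lemma A.1.

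**Lemma 3.3.** Run SGD for $T$ epochs from weights with all $|\langle v^\circ_{j,r},u\rangle|,|\langle v^\circ_{j,r},z_i\rangle|\le1/4$. Let $S_i$ be the set of $r$ such that $\langle v_{y_i,r},z_i\rangle\ge0$ both at the start and at the first visit to $i$. Suppose that $|S_i|\ge m/4$ for all $i$. Then, at the visit to $i$ in epoch $t$,

$$\frac1{16(1+ht)}\le g_i\le\frac{48}{1+ht},\qquad \langle v_{y_i,r},z_i\rangle\ge0\quad\text{for all }r\in S_i.\tag{4}$$

At the end, $L_S\le\epsilon$, $R\le48\Lambda_T$, $\bar\rho_i\ge\Lambda_T/64$ and $\gamma_{j,r}\asymp n\Lambda_T$ for all $i,j,r$.

## 4 Result for SAM

**Theorem 4.1.** Assume Condition 3.1, and let

$$\sigma_0=\frac1{\iota s\sqrt d},\qquad \frac{\sqrt{mB}}{s\sqrt d}\le\tau\le\frac1s\sqrt{\frac m{KB\iota}}.$$

Run SAM for $T_1=\lfloor mB/(5\eta n\|\mu\|^2)\rfloor$ epochs, and then SGD for $T$ epochs. With probability at least $1-\delta$:

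1. $L_S\le\epsilon$.
2. $L_{\mathcal D}^{0-1}\le p+\epsilon$.

The initialization and the two-phase schedule are those of Chen et al. We read their choice of $\sigma_0$ as overriding the incompatible upper bound in their Condition 3.1.

The interval for $\tau$ is nonempty by item 1. It contains their radius $\Theta(m\sqrt B/(s\sqrt d))$ whenever $d\ge\tilde\Omega(B^2m)$, and in particular at polylogarithmic width. That radius is tuned, in their Lemma D.5, to a gradient bound that is loose by a factor $\sqrt m$. Proposition D.2 shows that it can fail for wide networks.

We do not claim that the upper end of our interval is sharp. For example, when $s\asymp1$ and $Bm\ll d\ll B^2m$, we prove the conclusion for our radii and leave it undecided for their larger one.

### 4.1 Noise Memorization Prevention

Chen et al. observed that the perturbation switches off a filter of class $y_i$ that is active on $z_i$. A filter of the opposite class is already off once its noise coefficient is moderately large. Hence all noise coefficients freeze at a small constant. The signal continues to grow, because every filter, perturbed or not, is active on $u$ or on $-u$.

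**Lemma 4.2.** With the parameters of Theorem 4.1, $R\le1/25$ throughout the SAM phase. At its end,

$$\frac1{200}\le\langle v_{j,r},ju\rangle\le\frac14,\qquad |\langle v_{j,r},z_i\rangle|\le\frac14$$

for all $i,j,r$. Moreover, for each $i$, at least $m/4$ indices $r$ satisfy $\langle v_{y_i,r},z_i\rangle\ge\alpha/4$.

## 5 Related Work

**Sharpness-aware minimization.** The algorithm is due to Foret et al. (2021). The separation theorem, the deactivation mechanism, and the idea of counting batches with clean samples of both classes are due to Chen et al. (2023). We obtain that count by pairing samples and applying Hoeffding's inequality. Our proof also evaluates the loss derivatives at the perturbed weights, as (2) requires.

**Benign overfitting in neural networks.** Cao et al. (2022) introduced decomposition (3). Kou et al. (2023a) proved the ReLU phase transition for full-batch descent, using persistence of activations and the loss-ratio method of Chatterji and Long (2021).

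The closest precedent for Lemma 3.3 is Kou et al. (2023b), who use the recursion $x_{t+1}-x_t\asymp e^{-x_t}$ together with a separate balancing lemma. Meng et al. (2023) use a related comparison with virtual sequences for XOR data. Both papers treat full-batch descent. We borrow the recursion and use it to obtain persistence, balance and convergence in a single minibatch induction.

Lemma B.1 uses the standard fact that the odd part of a bias-free two-layer ReLU network is linear; see Lyu et al. (2021) for a related use of symmetry. It replaces the symmetrization and total-variation argument of Kou et al. (2023a). Karhadkar et al. (2024) similarly reduce upper and lower risk bounds for leaky ReLU networks to a signal-to-noise ratio of the weights.

## 6 Conclusion

Under SGD, all samples are learned at the same explicit rate, which fixes the ratio of signal to noise in the filters. Under SAM, the noise coefficients freeze while the signal reaches constant size. These two facts give the separation. The largest admissible SAM radius remains to be determined.

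## Appendix A. Preliminary Lemmas

Let $\kappa=C_0\sqrt{\iota/d}$ for a large absolute constant $C_0$. Condition 3.1 gives

$$h,\quad 1/\iota,\quad n\nu^2\iota,\quad n\kappa\iota,\quad \kappa\iota/\nu\ =\ o(1).\tag{5}$$

For a batch $I$, let $\phi(I)$ count its flipped samples, and let $q(I)=\min_{j=\pm1}|\{i\in I:y_i=\hat y_i=j\}|$.

**Lemma A.1.** With probability at least $1-\delta$, the following hold for all indices.

- (a) $|\langle z_i,z_k\rangle-\mathbf 1_{i=k}|\le\kappa$ and $|\langle z_i,u\rangle|\le\kappa\nu$.
- (b) $\|v^0_{j,r}\|\le2\alpha\sqrt d$, $|\langle v^0_{j,r},z_i\rangle|\lesssim\alpha\sqrt\iota$ and $|\langle v^0_{j,r},u\rangle|\lesssim\alpha\nu\sqrt\iota$.
- (c) For each $i$, at least $m/4$ indices $r$ satisfy $\langle v^0_{y_i,r},z_i\rangle\ge\alpha/2$.
- (d) In each of the first $T_1+T$ epochs, $\sum_b\phi(I_{t,b})=o(n)$ and $\sum_bq(I_{t,b})\ge n/8$.
- (e) For SGD started at $V^0$, at the first visit to $i$ we have $|\langle v_{j,r}-v^0_{j,r},z_i\rangle|\le\kappa\|v_{j,r}-v^0_{j,r}\|$.

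*Proof.* Condition on the partitions. Parts (a), (b) and (e) are Gaussian and chi-square tail bounds. For (e), the weights before the first visit to $i$ are independent of $z_i$.

Parts (c) and (d) follow from Hoeffding's inequality. In (c), given data satisfying (a), the $m$ events are independent and have probability $\Phi(-1/(2\|z_i\|))\ge0.3$. In (d), the number of flips is at most $pn+\sqrt{n\iota}=o(n)$. For the bound on $q$, choose $\lfloor B/2\rfloor$ disjoint pairs in each batch, giving at least $n/3$ pairs in the epoch. Independently, each pair consists of clean samples of opposite classes with probability $(1-p)^2/2\ge0.45$. The number of such pairs in $I$ is at most $q(I)$.

Each individual bound fails with probability at most $2e^{-2\iota}$. Since $T_1+T\le d/h+49/(h\epsilon)\le e^\iota$, there are $O(e^\iota)$ bounds, and a union bound finishes the proof. ∎

We work on this event in Appendices B and C. By (a), the Gram matrix of the $z_i$ has all eigenvalues in $[1-n\kappa,1+n\kappa]$. Taking inner products and norms in (3) gives

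$$|\langle v_{j,r}-v^\circ_{j,r},z_i\rangle-jy_i\rho_{j,r,i}|\le\kappa(nR+\nu\Gamma),\tag{6}$$

$$|\langle v_{j,r}-v^\circ_{j,r},ju\rangle-\nu^2\gamma_{j,r}|\le n\kappa\nu R,\tag{7}$$

$$\|v_{j,r}-v^\circ_{j,r}\|\le\nu\Gamma+2\sqrt nR.\tag{8}$$

**Lemma A.2.** Suppose a step on $I$ uses $g_i\ge a\ge0$ for clean samples and $g_i\le b$ for flipped samples. Then it adds at least $h(aq(I)-b\phi(I))$ to every $\gamma_{j,r}$.

*Proof.* For every $v$, at least one of $\sigma'(\langle v,u\rangle)$ and $\sigma'(\langle v,-u\rangle)$ equals $1$. So each clean sample of one of the two classes contributes at least $ha$. The other clean samples contribute nonnegative amounts, and each flipped sample contributes at least $-hb$. ∎

## Appendix B. Proofs for SGD

### B.1 Coefficient Analysis

*Proof of Lemma 3.3.* We prove (4) by induction over the steps, together with the claim

$$1+ht/16\le e^{\bar\rho_i}\le1+4ht\quad\text{after }t\text{ visits to }i.\tag{9}$$

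This claim holds at $t=0$. Consider a moment in epoch $t$ such that (4) held at all earlier steps. Then $R\le48\Lambda_{t+1}$ and $\Gamma\le48n\Lambda_{t+1}$. By (5), the right side of (6) is at most $96n\kappa\Lambda_{t+1}=o(1)$, and (7) gives $|\langle v_{j,r},u\rangle|\le1/4+o(1)$.

The margin $y_if(x_i)$ has three parts. The signal patch contributes at most $1/4+o(1)$ in absolute value. So does the noise patch in $F_{-y_i}$, by (6) and $\rho\ge0$. The noise patch in $F_{y_i}$ contributes $\bar\rho_i$, up to an error of $1/4+o(1)$. Hence

$$|y_if(x_i)-\bar\rho_i|\le1,\qquad\text{and so}\qquad \tfrac14\le g_ie^{\bar\rho_i}\le3.\tag{10}$$

Now let $i$ belong to the current batch. Combining (9) and (10) gives the bounds on $g_i$ in (4). The activation claim in (4) holds by definition if $t=0$. If $t\ge1$ and $r\in S_i$, the earlier visits give $\rho_{y_i,r,i}\ge\Lambda_t/16$, so

$$\langle v_{y_i,r},z_i\rangle\ge\Lambda_t/16-96n\kappa\Lambda_{t+1}>0.$$

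Since $|S_i|\ge m/4$, this visit raises $\bar\rho_i$ by some $a\in[hg_i/4,hg_i]$. As $h=o(1)$, we have $a\le e^a-1\le4a/3$. By (10), $e^{\bar\rho_i}$ therefore rises by between $h/16$ and $4h$. This proves (9) for $t+1$ and closes the induction.

The derivation of (10) also applies to the final weights, so

$$L_S\le\max_ie^{1-\bar\rho_i}\le\frac{48}{hT}\le\epsilon.$$

Summing (4) gives the bounds on $R$ and $\bar\rho_i$, as well as $\Gamma\le48n\Lambda_T$. Lemmas A.1(d) and A.2 give $\gamma_{j,r}\ge(1/128-o(1))n\Lambda_T$. ∎

### B.2 Test Error Analysis

**Lemma B.1.** Fix any weights, and put $\theta=\frac1m\sum_{j,r}jv_{j,r}$.

1. If all filters satisfy $\langle v_{j,r},ju\rangle\ge a>0$ and $\|v_{j,r}\|\le b$, then $L_{\mathcal D}^{0-1}\le p+\sqrt2e^{-da^2/(4b^2)}$.
2. If $\theta\ne0$, then $L_{\mathcal D}^{0-1}\ge p+\frac{1-2p}2\Phi(-\sqrt d\langle\theta,u\rangle/\|\theta\|)$.

*Proof.* The label flip is independent of $(x,\hat y)$, so

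$$p+(1-2p)\mathbb P(\hat yf(x)<0)\le L_{\mathcal D}^{0-1}\le p+\mathbb P(\hat yf(x)\le0).$$

For part 1, we have $\hat yf(x)\ge a-Y$, where $Y=\frac1m\sum_r|\langle v_{-\hat y,r},z\rangle|$. Given $\hat y$, each inner product is a centered Gaussian of variance at most $b^2/d$. Jensen's inequality gives $\mathbb Ee^{dY^2/(4b^2)}\le\sqrt2$, and Markov's inequality gives the claim.

For part 2, the identity $\sigma(a)-\sigma(-a)=a$ gives

$$\hat yf(x)+(-\hat y)f(-x)=\langle\theta,u\rangle+\hat y\langle\theta,z\rangle.$$

The right side is negative with probability $\Phi(-\sqrt d\langle\theta,u\rangle/\|\theta\|)$. In that case one of the two terms on the left is negative. These two terms have the same distribution, which proves the claim. ∎

*Proof of Theorem 3.2.* The assumption on $\sigma_0$ reads $Kh\sqrt{n\iota/d}\le\alpha\le\sqrt{n/d}$. Thus $\alpha\sqrt\iota\le\sqrt n\kappa$, and all initial inner products with $u$ and the $z_i$ are $o(1)$.

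During the first epoch, $R\le h$ and $\Gamma\le nh$, so $\|v_{j,r}-v^0_{j,r}\|\le3h\sqrt n$ by (8). By Lemma A.1(e), an inner product with $z_i$ has moved by at most $3h\sqrt n\kappa\le\alpha/2$ at the first visit to $i$. Lemma A.1(c) then gives $|S_i|\ge m/4$. Lemma 3.3 applies and proves part 1.

At the end of training, (7), (8), Lemma A.1(b) and $\kappa=o(\nu)$ give

$$\langle v_{j,r},ju\rangle\asymp n\nu^2\Lambda_T,\qquad \|v_{j,r}\|\lesssim\sqrt n\Lambda_T.$$

Since $\chi=nd\nu^4$, Lemma B.1(1) proves part 2.

By (6), $\langle\theta,y_iz_i\rangle\ge\bar\rho_i-o(1)\gtrsim\Lambda_T$ for every $i$. Summing over $i$ and using $\|\sum_iy_iz_i\|\le2\sqrt n$ gives $\|\theta\|\gtrsim\sqrt n\Lambda_T$. Also $\langle\theta,u\rangle\lesssim n\nu^2\Lambda_T$. Lemma B.1(2) proves part 3. ∎

## Appendix C. Proofs for SAM

The parameters of Theorem 4.1 satisfy

$$\alpha=1/\iota,\qquad \lambda\ge1,\qquad \lambda B\kappa=o(1),\qquad \tfrac16\le T_1hn\nu^2\le\tfrac15.$$

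In particular, $\nu^2\Gamma\le1/5$ throughout the SAM phase.

### C.1 Noise Memorization Prevention

*Proof of Lemma 4.2.* Suppose that $R\le1/25$ before a step on a batch $I$. The right side of (6) is at most $n\kappa+\kappa/\nu=o(\alpha)$. Together with (7) and Lemma A.1(b), this gives

$$\langle v_{j,r},z_i\rangle=jy_i\rho_{j,r,i}+o(1),\qquad \langle v_{j,r},ju\rangle=\nu^2\gamma_{j,r}+o(1).\tag{11}$$

It also shows that the filters in Lemma A.1(c) still satisfy $\langle v_{y_i,r},z_i\rangle\ge\alpha/4$. By (11), each $F_j(x_i)$ lies in $[0,1/4]$, so $2/5\le g_i\le3/5$.

*The perturbation.* Write $\Delta=\Delta(V)$. By (1), for $i\in I$,

$$\|\Delta_{j,r}\|\le(\tfrac35+o(1))\sqrt B,\qquad |\langle\Delta_{j,r},z_i\rangle-jy_ig_i\sigma'(\langle v_{j,r},z_i\rangle)|\le2B\kappa.$$

The first bound gives $\|\Delta\|_F^2\le mB$. By the second, at least $mB/4$ of these inner products have absolute value at least $1/3$. The Gram matrix has norm at most $2$, so $\|\Delta\|_F^2\ge mB/72$. Thus $\tilde V=V-\lambda'\Delta$ with $\lambda\le\lambda'\le9\lambda$, and for $i\in I$,

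$$\langle\tilde v_{j,r},z_i\rangle=\langle v_{j,r},z_i\rangle-\lambda'jy_ig_i\sigma'(\langle v_{j,r},z_i\rangle)+o(1).\tag{12}$$

*The noise freezes.* Suppose that $i\in I$ and $\rho_{j,r,i}\ge1/50$. By (11), the unperturbed filter is active on $z_i$ exactly when $j=y_i$. So (12) is at most $1/25-2/5+o(1)$ if $j=y_i$, and at most $-1/50+o(1)$ otherwise. In both cases it is negative, and the coefficient does not move. A coefficient below $1/50$ rises by at most $h=o(1)$. By induction, $R\le1/25$ throughout.

*The signal grows.* Suppose first that $q(I)\ge2\phi(I)$. Lemma A.2, applied to the unperturbed direction, shows that the coefficient of $ju$ in $\Delta_{j,r}$ is nonnegative. Hence $\langle\Delta_{j,r},ju\rangle\ge-B\kappa\nu$, and $\langle\tilde v_{j,r},ju\rangle\le1/5+o(1)$. By (12), we also have $\langle\tilde v_{y_i,r},z_i\rangle\le o(1)$ for $i\in I$. Every clean sample in $I$ therefore has perturbed margin at most $1/4$, and its perturbed $g_i$ is at least $2/5$.

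By Lemma A.2, the step adds at least $h(\frac25q(I)-2\phi(I))$ to every $\gamma_{j,r}$. The same bound holds if $q(I)<2\phi(I)$, because any step adds at least $-h\phi(I)$. By Lemma A.1(d), each epoch adds at least $hn/25$, so $\nu^2\gamma_{j,r}\ge1/150$ at the end. The remaining claims follow from (11). ∎

### C.2 Test Error Analysis

*Proof of Theorem 4.1.* Restart decomposition (3) at the output of SAM. During the first SGD epoch, (6) shows that $\langle v_{y_i,r},z_i\rangle$ falls by at most $2n\kappa h=o(\alpha)$. Lemma 4.2 therefore supplies the hypotheses of Lemma 3.3, and $L_S\le\epsilon$.

By (7), the SGD phase changes each $\langle v_{j,r},ju\rangle$ by $O(n\nu^2\iota)=o(1)$. These inner products thus end above $1/300$. Applying (8) to both phases gives

$$\|v_{j,r}\|\lesssim\frac{\sqrt d}\iota+\frac1\nu+\sqrt n\,\iota\lesssim\frac{\sqrt d}\iota,$$

where the last step uses items 1–3 of Condition 3.1. Lemma B.1(1) now gives $L_{\mathcal D}^{0-1}\le p+\sqrt2e^{-c\iota^2}\le p+\epsilon$. ∎

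## Appendix D. Why the Original Statements Need Correction

In both examples, $P=2$, $p=0$, $d=n^{20}$ and $\nu=n^{-9}$. Asymptotic notation now refers to $n\to\infty$. We apply Lemma A.1 with $\iota\asymp\log n$ and failure probability $1/n$, so $\kappa=o(\nu)$.

In our variables, and up to logarithms, Chen et al. require $m$ and $n$ to be large and

$$d\ge\max\Big\{n^2,\frac{Bm}{s^2}\Big\},\qquad \frac1d\le\nu^2\le\frac1n,\qquad h\le\min\Big\{\frac1{\sqrt d},\frac1m,\frac{\alpha\sqrt d}{n\nu},\frac{B\epsilon\sqrt d}{n\nu}\Big\}.$$

For SGD they also require $\alpha\le\sqrt{n/d}$. The examples satisfy the applicable inequalities with a power of $n$ to spare, so the hidden logarithms do not matter.

### D.1 Small Initialization

**Proposition D.1.** Let $s=1$, $m=n$, $B=n/3$, $h=n^{-11}$ and $\alpha=h\sqrt{n/d}\log n$. For large $n$, with probability at least $e^{-\log^8n}$, SGD has $L_S>1/(2n)$ throughout its first $n^2/h$ epochs.

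This contradicts their Theorem 3.2 with $\epsilon=1/(2n)$ and $\delta=\frac12e^{-\log^8n}$, which promises convergence within $\tilde O(n/h)$ epochs.

*Proof.* We show that $z_n$ may never activate a filter when it is visited. Condition on partitions such that $n\in I_{0,2}\cap I_{1,0}\cap I_{2,2}$ and the set $J=I_{0,0}\setminus I_{2,2}$ has at least $n/6$ elements. This event has probability $1/27-o(1)$.

Consider an auxiliary run in which $z_n$ is replaced by $0$. The proof of (4), and the check of its hypotheses in Theorem 3.2, apply to the samples $k<n$. Indeed, sample $n$ adds at most $h(t+1)\le2n^2\Lambda_{t+1}$ to $\Gamma$, which is negligible after multiplication by $\nu$. With probability $1-o(1)$, throughout epoch $t$ we therefore have $\rho_{j,r,k}\lesssim\Lambda_{t+1}$ and

$$\|v_{j,r}\|\lesssim\sqrt n\,\Lambda_{t+1}\log n,\qquad \langle v_{j,r},z_k\rangle=jy_k\rho_{j,r,k}+O(\Lambda_{t+1}/n).\tag{13}$$

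Moreover, $g_k\le1/2+o(1)$ always, and $g_k=1/2+O(h)$ in the first three epochs. Put

$$e_0=\sum_{k\in I_{0,0}}y_kz_k,\qquad e_1=\sum_{k\in I_{0,1}}y_k\operatorname{sign}(\langle e_0,z_k\rangle)z_k,\qquad e_2=\sum_{k\in J}z_k.$$

The estimates of counts and independent sums below hold for all filters $v=v_{j,r}$ with probability $1-o(1)$, by Hoeffding's inequality.

*The first two visits to $n$.* Let $v'$ be the filter after the first step. About half of the first batch activates $v^0$, so $\langle jv',e_0\rangle\gtrsim hn$. By (13), the cosine $\omega$ between $jv'$ and $e_0$ satisfies $\omega\gtrsim1/\log n$. At both visits, each sample of $I_{0,0}\cup I_{0,1}$ has been used exactly once. Hence

$$\langle v,e_1\rangle=\frac h2\sum_{k\in I_{0,1}}j\operatorname{sign}(\langle e_0,z_k\rangle)\sigma'(\langle v',z_k\rangle)+O(h).$$

Given the initialization and the first batch, the summands are independent. By rotational invariance, their mean is $\arcsin(\omega)/\pi$. So $\langle v,e_1\rangle\gtrsim hn/\log n$. Similarly,

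$$\langle v,e_2\rangle=\frac h2\sum_{k\in J}jy_k\sigma'(\langle v^0,z_k\rangle)+O(h)=O(h\sqrt n\log n).$$

*Later visits to $n$.* Every $k\in J$ has now been used at least three times. Put $M=\max\{3h/2,\Lambda_t/16\}$. A fraction $1/4+o(1)$ of $J$ has $y_k=j$ and $\langle v^0,z_k\rangle\ge0$. For these samples, (4) gives $\rho_{j,r,k}\ge(1-o(1))M$.

A fraction $1/2+o(1)$ of $J$ has $y_k=-j$. By (13), their coefficients can grow only while they are $O(\Lambda_{t+1}/n)$. They are therefore at most $h/2+o(M)\le(1/3+o(1))M$. It follows that

$$\langle v,e_2\rangle\ge(\tfrac14-\tfrac16-o(1))|J|M\gtrsim n\Lambda_{t+1},\qquad |\langle v,e_1\rangle|\lesssim n\Lambda_{t+1}.$$

Let $e$ be the unit vector along $ce_1+e_2$, for a small constant $c>0$. The two cases give $\langle v,e\rangle\gtrsim\|v\|/\log^2n$ for all filters at all visits to $n$.

The true $z_n$ is independent of the auxiliary run. Write $z_n=Ze/\sqrt d+z^\perp$, with $Z\sim N(0,1)$ and $z^\perp\perp e$. With probability $1-o(1)$, we have $|\langle v,z^\perp\rangle|\le\|v\|\log n/\sqrt d$ for all filters at all steps. Independently, $Z\in[-\log^4n-1,-\log^4n]$ with probability $e^{-(1/2+o(1))\log^8n}$.

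On these events, $\langle v,z_n\rangle<0$ at every visit to $n$, so the true and auxiliary runs coincide. Furthermore, $f(x_n)=o(1)$ throughout by (13). Thus $L_S\ge(\log2-o(1))/n$. ∎

### D.2 Large Perturbation Radius

**Proposition D.2.** Let $B=2$, $m=s^2=n^{100}$, $h=n^{-101}$ and $\alpha=\tilde\Theta(1)$. Let $\tau\asymp m\sqrt B/(s\sqrt d)$, so that $\lambda\asymp\sqrt m$. With probability $1-o(1)$, the following holds for all $t_1\le d/h$ and $t_2\le n^2/h$. If $t_1$ epochs of SAM followed by $t_2$ epochs of SGD give $L_S\le0.1$, then $L_{\mathcal D}^{0-1}\ge1/4-o(1)$.

These ranges contain the budgets of their Theorem 4.1, so that theorem fails at $\epsilon=\delta=0.1$.

*Proof.* Put $X=h(t_1+t_2)$ and $Q=\frac1m\sum_{j,r,i}\rho_{j,r,i}$, with coefficients measured from $V^0$. We have $R\le X$ and $\Gamma\le nX$, so all unperturbed preactivations are $O(d)$.

Call a filter *aligned* if $\langle v^0_{j,r},ju\rangle\ge\alpha\nu/2$. Call a batch $\{i,k\}$ *acute* if

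$$y_i=-y_k,\qquad \langle y_iz_i,y_kz_k\rangle\ge0,\qquad \langle y_iz_i,u\rangle,\ \langle y_kz_k,u\rangle\ge\nu/\sqrt d.$$

A batch is acute with probability at least $\Phi(-1)^2/4$. By Hoeffding's inequality, with probability $1-o(1)$ each class has at least $m/4$ aligned filters and each epoch has at least $cn$ acute batches.

We show by induction that aligned filters keep $\langle v_{j,r},ju\rangle>0$ during SAM. Consider an acute batch, labeled so that $g_k\ge g_i$. Each $j\Delta_{j,r}$ is a nonnegative combination of $u,y_iz_i,y_kz_k$, whose pairwise inner products are nonnegative. The perturbation therefore raises no preactivation of a filter on the sample of its own class. Also $\|\Delta\|_F\lesssim g_k\sqrt m$, so $\tilde V=V-\lambda'\Delta$ with $\lambda'g_k\gtrsim\sqrt m$.

Every nonnegative preactivation of a class-$y_k$ filter on $x_k$ then falls by at least $c\sqrt m\nu^2\gg d$. Every aligned filter of that class has its preactivation on $z_i$ raised by at least $c\sqrt m\nu/\sqrt d\gg d$. Both perturbed margins are thus nonpositive. The step adds at least $h/2$ to every $\gamma_{j,r}$ and at least $h/8$ to $Q$.

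No step decreases these quantities, because $p=0$. By (7), an aligned filter in epoch $t$ satisfies

$$\langle v_{j,r},ju\rangle\ge\alpha\nu/2+cnht\nu^2-n\kappa\nu h(t+1)>0.$$

This closes the induction and shows that $Q\gtrsim nht_1$.

With probability $1-o(1)$, all initial outputs are $o(1)$, since they are centered with variance $O(\alpha^2/m)$. If $ht_1\le1$, then (6) and (7) show that training changes each output by at most $Q+o(1)$. The condition $L_S\le0.1$ requires some margin to exceed $2$, which forces $Q\ge1$. Whether or not $ht_1\le1$, we conclude that $Q\gtrsim(1+X)/n^2$.

Finally, the initial value of $\theta$ is $N(0,2\alpha^2I_d/m)$, so its norm is $\tilde O(n^{-40})$ with probability $1-o(1)$. By (3), the Gram bound and (7),

$$\|\theta\|\ge\frac Q{2\sqrt n}-2nX\nu-\tilde O(n^{-40})\gtrsim(1+X)n^{-5/2},\qquad \sqrt d\,|\langle\theta,u\rangle|\lesssim(1+X)n^{-7}.$$

Lemma B.1(2) gives $L_{\mathcal D}^{0-1}\ge1/4-o(1)$. ∎
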